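# Random-Bit Streams That Are Independent of Their Timing: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A streaming algorithm that turns independent tosses of a biased coin into fair bits releases its output at data-dependent times. We ask what these times disclose, and what it costs to make them disclose nothing. For the random-stream algorithm of Zhou and Bruck with unlimited depth, the times determine asymptotically at least two thirds of the output bits.

Our main result is the cost of exact independence between output and timing. Let $V$ be the variance of the self-information of a toss. The expected output of any algorithm with this independence falls short of the entropy of $n$ tosses by at least $\kappa(Vn)^{1/3}-o(n^{1/3})$ bits for infinitely many $n$. One algorithm, which does not know the bias, falls short by at most $\kappa(Vn)^{1/3}+o(n^{1/3})$ for all $n$. The universal constant $\kappa>4.8$ is given by a variational problem. For automata with $s$ bits of state and a fixed unfair coin, the least loss per toss is $\Theta(s^{-2})$. These bounds extend to loaded dice. Our algorithms are table-driven, and we make no claim about their computational efficiency.

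**Index Terms.** Random number generation, biased coins, streams, timing channels, causal source coding.

## I. Introduction

Von Neumann [1] obtained a fair bit from a coin of unknown bias by tossing it twice and, if exactly one head appears, reporting where it appears. Elias [2] and Peres [3] approached the entropy of the coin by processing a long block at once; see [6], [7] for refinements. Two later algorithms approach the entropy while reading one toss at a time. Zhou and Bruck [4] turned Peres's recursion into the *random-stream algorithm*, which keeps its state in a status tree. Blume-Kohout, Croke and Gottesman [5] serialized Elias's algorithm, losing only $O(\log n)$ bits on the first $n$ tosses, for every $n$.

The correctness of the random-stream algorithm rests on when a node releases its bit: the node must wait for its next symbol. This invites a look at the release times themselves. They are visible to anyone who watches the generator work, and timing is a standard source of attacks [9]. In von Neumann's scheme they say nothing about the output. In the status tree they spell out the whole input of the left subtree.

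We therefore study functions $f:\{\mathrm H,\mathrm T\}^*\to\{0,1\}^*$ under a stronger requirement. Let $X^n$ be the first $n$ tosses of a coin with head probability $p\in(0,1)$ and entropy $H(p)$. Put $q=1-p$, $L_n=|f(X^n)|$ and $L^n=(L_1,\dots,L_n)$. Logarithms are binary. We want the following properties.

- $f$ is a *generator*: it maps the empty word to the empty word, and extending the input can only extend the output.
- $f$ is *timing-secure* for $p$: for every $n$, given $L^n$, the word $f(X^n)$ is uniform on $\{0,1\}^{L_n}$.
- $f$ has small *redundancy* $r(n)=nH(p)-E[L_n]$.

When $L_n\to\infty$ almost surely, the second property says exactly that the infinite output is a fair sequence independent of $(L_1,L_2,\dots)$.

One way to be timing-secure is to release bits only at the ends of blocks. Elias's suggestion of using blocks of lengths $2,4,6,\dots$ (see [5, Sec. III]) gives $r(n)=O(\sqrt n\log n)$. We know of no earlier timing-secure scheme with a smaller exponent, and of no earlier lower bound that uses timing security. We show that for $p\ne1/2$ the optimum is

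$$\min_f\ \limsup_{n\to\infty}\frac{r(n)}{(V(p)\,n)^{1/3}}=\kappa,\qquad V(p)=pq\log^2\frac pq ,$$

and that a single generator attains it for all such $p$.

The exponent has a simple explanation. The self-information of the input is a random walk, and the output length must stay below it. To follow this walk at distance $D$, the timing must carry about $V/D^2$ bits of entropy per toss. Under timing security that entropy is lost to the output. The total loss, about $D+Vn/D^2$, is least when $D$ has order $(Vn)^{1/3}$.

Several ingredients come from earlier work. Our buffer combines the Pascal-triangle recursion of [5] with a uniform integer state, as used in randomness recycling (see [8]). Lemma 10 below is a streaming counterpart of a familiar accounting identity for block extractors (e.g., [7, Thm. 10]). Following a walk causally is a problem of causal source coding [10]. Guo and Kostina [11] solved such a problem for the Wiener process when time stamps are free, whereas here the time stamps are what we pay for. Dithering, chaining and the use of de Bruijn's identity are standard techniques. The exponent $1/3$ and the Airy function also occur together for Brownian motion above a barrier [12].

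Section II presents our algorithm and proves the results for coins. Section III treats dice, and Section IV lists what remains open.

## II. The Scheduled-Stream Algorithm

### A. Description

We first recall the status tree of [4]. Each node reads its incoming symbols in pairs. When a pair is complete, the node sends H to its left child if the two symbols differ, and T if they agree. If they agree, it also sends their common value to its right child. If they differ, it stores a bit (1 for HT, 0 for TH) and releases that bit when its next symbol arrives. Bits released during the same toss are written in a fixed order of the nodes.

**Example 1.** On input HTTTHT, a bit appears at toss 3 and none at toss 5. An observer concludes that the left child of the root has received H and then T. The observer therefore knows in advance that this child will release a 1 at toss 6.

**Theorem 1.** *In the random-stream algorithm, with or without a depth limit, the sequence $(L_1,L_2,\dots)$ almost surely determines the position and value of every bit released by a node off the rightmost path. In $n$ tosses the rightmost path releases at most $nH(p)/3$ bits in expectation.*

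With unlimited depth the expected output is $(1-o(1))nH(p)$ [4], so asymptotically at least two thirds of it is exposed. This does not contradict [4], which makes no claim of timing security.

The cost of removing the leak is governed by the following problem. We write $\mathbb H$ for the entropy of a discrete random variable.

**Definition 1.** Let $\xi$ be an integrable real random variable. A *tracker* for $\xi$ with horizon $N$ is a process $(\xi_t,U_t)_{t\le N}$ such that:

- $\xi_t$ has the law of $\xi$ and is independent of $(\xi^{t-1},U^{t-1})$;
- $U_t$ takes countably many values, and $U_t\le S_t:=\xi_1+\dots+\xi_t$.

Its *lag* at time $t$ is $E[S_t-U_t]$. For a price $\lambda>0$, define

$$C_\xi(N,\lambda)=\inf\Big\{\mathbb H(U^N)+\lambda\sum_{t\le N}E[S_t-U_t]\Big\},\qquad c_\xi(\lambda)=\lim_{N\to\infty}\frac{C_\xi(N,\lambda)}N ,$$

where the infimum is over trackers.

A tracker can be run on any walk with the right step law, by drawing $U_t$ from its conditional law given $(\xi^t,U^{t-1})$. Let $G$ be a standard Gaussian, and let $-\alpha=-2.3381\ldots$ be the largest zero of the Airy function.

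**Theorem 2.** *The limit $\gamma=\lim_{\lambda\to0}\lambda^{-2/3}c_G(\lambda)$ exists, and $\alpha(2/\ln2)^{1/3}\le\gamma<\infty$. For each $B$, we have $\lambda^{-2/3}c_\xi(\lambda)\to\gamma$ uniformly over all $\xi$ with mean $0$, variance $1$ and $|\xi|\le B$.*

Our constant is

$$\kappa=3^{1/3}\gamma\ \ge\ \alpha(6/\ln 2)^{1/3}>4.8 .$$

**Theorem 3.** *If a generator is timing-secure for $p$, even if only for that one value, then*

$$\limsup_{n\to\infty}n^{-1/3}r(n)\ge\kappa V(p)^{1/3}.$$

The upper limit cannot be replaced by a lower limit, because Elias's algorithm on very rapidly growing blocks has $r(n)=O(\log n)$ at the ends of the blocks.

We now describe the algorithm that meets this bound. A *schedule* of length $N$ consists of three things:

- a finite rooted tree $\mathcal T$ whose leaves all have depth $N$;
- a randomized rule which, at time $t$, moves from the current node to one of its children, with probabilities depending on that node and on $X^t$;
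- integer labels $\ell(\tau)$ that are $0$ at the root and nondecreasing along branches.

The label is the number of bits due so far. Let $\tau_t$ be the node that the rule reaches at time $t$. Then

$$P[\tau_t=\tau,\ X^t\text{ has }k\text{ heads}]=w(\tau,k)\,p^kq^{t-k},$$

where $w$ does not depend on $p$. The values $w(\tau',k)$ over the children $\tau'$ of $\tau$ sum to $w(\tau,k)+w(\tau,k-1)$. Put $M(\mathrm{root},0)=1$ and, for a child $\tau'$ of $\tau$,

$$M(\tau',k)=\left\lfloor\frac{M(\tau,k)+M(\tau,k-1)}{w(\tau,k)+w(\tau,k-1)}\;w(\tau',k)\;2^{\ell(\tau)-\ell(\tau')}\right\rfloor .\tag{1}$$

Here $0/0=0$, and entries with $k$ out of range are $0$.

The algorithm itself is deterministic. Its state is $(\tau,k,z)$, where $k$ counts heads and the *buffer* $z$ is an integer with $0\le z<M(\tau,k)$. It starts at $(\mathrm{root},0,0)$ and handles each toss as follows.

1. If the toss is H, increase $k$ by one and then add $M(\tau,k)$ to $z$. For either toss, we now have $0\le z<M(\tau,k)+M(\tau,k-1)$.
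2. Cut this range into one interval of size $2^{\ell(\tau')-\ell(\tau)}M(\tau',k)$ for each child $\tau'$, and a remainder. If $z$ lies in the remainder, *abort*: release nothing more during these $N$ tosses.
3. If $z$ lies in the interval of $\tau'$, replace $z$ by its offset in that interval. Release and delete its $\ell(\tau')-\ell(\tau)$ lowest binary digits, and move to $\tau'$.
4. On reaching a leaf $\tau$, empty the buffer by Elias's method. That is, cut $[0,M(\tau,k))$ into intervals whose sizes are distinct powers of two, and release the offset of $z$ in its interval, using $i$ bits if that interval has size $2^i$.

**Example 2.** If $\mathcal T$ is a path with labels $0,0,1$, the values of $M$ at the leaf are $0,1,0$, and we recover von Neumann's scheme. If $\mathcal T$ is a path with all labels $0$, we recover Elias's algorithm.

The *scheduled-stream algorithm* divides the input into blocks of predetermined lengths. It runs these rules on each block, with a schedule that may depend on the head counts of earlier blocks.

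**Theorem 4.** *The blocks and schedules can be chosen, independently of $p$, so that for every $p\in(0,1)$ the scheduled-stream algorithm is timing-secure, produces infinitely many bits almost surely, and satisfies*

$$r(n)\le\kappa\,(V(p)\,n)^{1/3}+o(n^{1/3}).$$

As in [4], we also consider bounded space. A generator *uses $s$ bits* if it is computed by a deterministic automaton with at most $2^s$ states that reads one toss and writes one binary word per step. The transition table is not counted. Its *loss rate* is $\lim r(n)/n$.

**Theorem 5.** *For $p\neq1/2$, a generator that uses $s\ge1$ bits and is timing-secure for $p$ has loss rate $\Omega(s^{-2})$. There are generators using $s$ bits that are timing-secure for all $p\in(0,1)$ and have loss rate $O(s^{-2})$. The implied constants depend only on $p$.*

Without timing security, periodically restarting the algorithm of [5] gives loss rate $2^{-\Omega(s)}$. Timing security thus raises the memory needed for loss rate $\epsilon$ from $O(\log(1/\epsilon))$ bits to $\Theta(\epsilon^{-1/2})$ bits.

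### B. Proof of Theorem 1

Let $v_0,v_1,\dots$ be the rightmost path. Almost surely each of these nodes receives infinitely many symbols. We show by induction that the observer knows when symbols arrive at $v_j$, and how many bits the subtree of $v_j$ releases at each arrival. For the root this is given.

At arrival $2i+1$, the only node of the subtree that can release a bit is $v_j$. It does so exactly when its $i$th pair was unequal. The observer thus learns the entire input of the left child, with arrival times, and can simulate the left subtree. The equal pairs give the arrival times at $v_{j+1}$. At even arrivals $v_j$ releases nothing, so subtracting the output of the left subtree gives the counts for the subtree of $v_{j+1}$. This finishes the induction.

The observer therefore knows which nodes release a bit at each toss, and knows the values for all nodes off the path.

Next we show, by induction on the length of the path, that it releases at most $\frac43pqn$ bits in expectation. The root contributes at most $pqn$. Its right child receives at most $\frac n2(p^2+q^2)$ symbols in expectation. Given their number, they are independent with bias $p^2/(p^2+q^2)$. The total is therefore at most

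$$pqn+\frac n2\cdot\frac43\cdot\frac{p^2q^2}{p^2+q^2}\le\frac43\,pqn .$$

Monotone convergence covers unlimited depth. The standard inequality $4pq\le H(p)$ gives the theorem. ∎

### C. Proof of Theorem 2

An integer random variable $I$ with $E|I|=\mu$ satisfies

$$\mathbb H(I)\le\min\{3\sqrt\mu,\ \log(1+\mu)+3\}.\tag{2}$$

Indeed, the sign costs at most $\min(1,\mu)$ bits. The geometric law maximizes $\mathbb H(|I|)$, and its entropy $(1+\mu)H(\frac1{1+\mu})$ is at most both $2\sqrt\mu$ and $\log(1+\mu)+\log e$.

**Lemma 6.** *The limit $c_\xi(\lambda)$ exists, equals $\sup_NC_\xi(N,\lambda)/N$, and is nondecreasing in $\lambda$. For $a>0$ and real $b$, $c_{a\xi+b}(\lambda)=c_\xi(a\lambda)$. If $\xi$ takes at most two values, then*

$$Nc_\xi(\lambda)-\log(N+1)\le C_\xi(N,\lambda)\le Nc_\xi(\lambda).\tag{3}$$

*Proof.* Given $(\xi^K,U^K)$, the variables $U_{K+t}-S_K$ form a tracker. Conditioning reduces entropy, so $C_\xi$ is superadditive in $N$, and Fekete's lemma applies. Monotonicity and scaling are immediate.

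For the left side of (3), concatenate independent copies of a tracker, starting each from the current value of the walk. Specifying the increment of the walk over one copy takes at most $\log(N+1)$ bits. ∎

**Lemma 7.** *For any coupling of $\xi$ and $\zeta$,*

$$c_\xi(\lambda)\le c_\zeta(\lambda)+4\,(\lambda E|\xi-\zeta|)^{1/3}.$$

*In particular, taking $\zeta=0$ shows that $c_\xi$ is finite.*

*Proof.* Let $\delta=E|\xi-\zeta|>0$, and let $D_t$ be the walk with steps $\xi_t-\zeta_t$. To a tracker for $\zeta$ add

$$\Delta\lfloor(D_t+\theta)/\Delta\rfloor-\theta,\qquad 0\le\theta<\Delta .$$

This gives a tracker for $\xi$ whose lag is larger by at most $\Delta$.

Let $I_t$ be the increment of the floor at time $t$. Averaged over uniform $\theta$, $E|I_t|$ equals $\delta/\Delta$. Fix $\theta$ with $\sum_{t\le N}E|I_t|\le N\delta/\Delta$. By (2) and concavity, the added cost per step is at most $3\sqrt{\delta/\Delta}+\lambda\Delta$. Take $\Delta=\delta^{1/3}\lambda^{-2/3}$. ∎

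**Lemma 8.** *Let $E\xi=0$, $|\xi|\le B$ and $A\ge1$, and let $b$ be a positive integer. There are functions $\tilde S_t$ of $\xi^t$, for $0\le t\le b$, such that $|\tilde S_t-S_t|\le4A\sqrt b$ always, and $\mathbb H(\tilde S_0,\dots,\tilde S_b)=O_B(A^{-6})$.*

*Proof.* Let $2^{j_0}\le b<2^{j_0+1}$. For $0\le j\le j_0$, the intervals of level $j$ are the dyadic subintervals of $(0,b]$ of length $2^{j_0-j}$. There are fewer than $2^{j+1}$ of them. Round the increment of the walk over each one to the nearest multiple $I\Delta_j$ of $\Delta_j=A\sqrt b\,2^{-j/4}$.

The binary expansion of $t$ writes $(0,t]$ as a disjoint union with at most one interval from each level. Let $\tilde S_t$ be the sum of the corresponding rounded increments. The error is at most $\frac12\sum_j\Delta_j\le4A\sqrt b$.

If an increment equals $x\Delta_j$, then $|I|\le|2x|^{12}$. The moment bound for sums of bounded independent centered variables gives $E|I|=O_B(A^{-12}2^{-3j})$. By (2), the total entropy is at most

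$$\sum_j2^{j+1}\,O_B(A^{-6}2^{-3j/2})=O_B(A^{-6}).\qquad∎$$

**Lemma 9.** *Let $E\xi=0$, $|\xi|\le B$ and $\xi^{(b)}=S_b/\sqrt b$. For all $b\geq1$ and $0<\nu\le1$,*

$$c_{\xi^{(b)}}(\nu)\le b\,c_\xi(\nu b^{-3/2})\le c_{\xi^{(b)}}(\nu)+O_B(\nu^{6/7}).$$

*Proof.* Take a tracker for $\xi$ with horizon $(N+1)b$. For some $j\in\{1,\dots,b\}$, the times $j+b,\dots,j+Nb$ carry at most a fraction $1/b$ of its total lag. Given $(\xi^j,U^j)$, the variables $(U_{j+ib}-S_j)/\sqrt b$ track $\xi^{(b)}$. Hence

$$C_{\xi^{(b)}}(N,\nu)\le C_\xi((N+1)b,\nu b^{-3/2}),$$

which gives the left inequality.

Conversely, let $U'$ track $\xi^{(b)}$, with $U'_0=0$. At time $ib+t$, where $0\le t<b$, use

$$\sqrt b\,U'_i+\tilde S_t-4A\sqrt b,$$

with $\tilde S$ obtained from Lemma 8 for the current group of $b$ steps. This tracks $\xi$. At price $\nu b^{-3/2}$, its cost per group exceeds the cost per step of $U'$ at price $\nu$ by at most $O_B(A^{-6})+8A\nu$. Take $A=\nu^{-1/7}$. ∎

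*Proof of Theorem 2.* Let $\xi$ have mean $0$, variance $1$ and $|\xi|\le B$. The mean central limit theorem [13] gives a coupling with $E|\xi^{(b)}-G|\le E|\xi|^3/\sqrt b\le B/\sqrt b$. For $\lambda=\nu b^{-3/2}$, Lemmas 7 and 9 yield

$$\big|\lambda^{-2/3}c_\xi(\lambda)-\nu^{-2/3}c_G(\nu)\big|\le O_B(\nu^{4/21})+4(B/\nu)^{1/3}b^{-1/6}.$$

Fix $\nu$ and let $b\to\infty$. Consecutive prices $\nu b^{-3/2}$ have ratio tending to $1$, and $c_\xi$ is monotone. Therefore

$$\limsup_{\lambda\to0}\ \sup_\xi\big|\lambda^{-2/3}c_\xi(\lambda)-\nu^{-2/3}c_G(\nu)\big|=O_B(\nu^{4/21}).$$

Applied to one fixed $\xi$, this shows that $\nu^{-2/3}c_G(\nu)$ is Cauchy as $\nu\to0$. So the finite limit $\gamma$ exists, and the uniform convergence follows.

It remains to bound $\gamma$ from below. For $a\ge1$, let $\alpha_a$ be the lowest eigenvalue of $-d^2/dx^2+\max(x,-ax)$ on the line. As $a\to\infty$, it increases to the lowest Dirichlet eigenvalue of $-d^2/dx^2+x$ on $(0,\infty)$, which is $\alpha$. If $Z$ has density $\psi^2$, its Fisher information is $J(Z)=4\int\psi'^2$. The variational principle and a change of scale give

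$$\frac{J(Z)}{2\ln2}+\lambda E\max(Z,-aZ)\ge\alpha_a\Big(\frac2{\ln2}\Big)^{1/3}\lambda^{2/3}.\tag{4}$$

Take a tracker for $G$ of finite cost, and let $h$ denote differential entropy. Given $U^t$, apply (4) to $Z=S_t-U_t+\sqrt u\,G$, where $0<u\le1$ and $G$ is independent of the rest. Since $S_t\ge U_t$, we have $\max(Z,-aZ)\le S_t-U_t+a|G|$. De Bruijn's identity [14] states that $dh(Z)/du=J(Z)/(2\ln2)$. Integrating over $u$ gives

$$h(S_{t+1}|U^t)-h(S_t|U^t)+\lambda E[S_t-U_t]\ge\alpha_a\Big(\frac2{\ln2}\Big)^{1/3}\lambda^{2/3}-a\lambda .$$

Also $h(S_t|U^t)\ge h(S_t|U^{t-1})-\mathbb H(U_t|U^{t-1})$. Summed over $1\le t<N$, the entropy differences are thus at most

$$h(S_N)-h(S_1)+\mathbb H(U^N)=\tfrac12\log N+\mathbb H(U^N).$$

Hence $c_G(\lambda)\ge\alpha_a(2/\ln2)^{1/3}\lambda^{2/3}-a\lambda$. Let $\lambda\to0$ and then $a\to\infty$. ∎

From now on, $S_n=-\log P(X^n)$, and $c_p$ denotes $c_\xi$ for the self-information $\xi$ of one toss. This variable has variance $V(p)$. If $V(p)=0$, then $c_p=0$. Otherwise the standardized variable is bounded by $\min(p,q)^{-1/2}$. Theorem 2 and scaling therefore give

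$$c_p(\lambda)=\big(\gamma V(p)^{1/3}+o(1)\big)\lambda^{2/3}\qquad(\lambda\to0),\tag{5}$$

uniformly for $p$ in compact subsets of $(0,1)$.

### D. Proof of Theorem 3

Let $g(n)=\mathbb H(L^n)$ be the entropy of the timing.

**Lemma 10.** *For a timing-secure generator, $U_n=L_n-\log P(L^n)$ is a tracker for $S_n$, with lag $r(n)-g(n)$. In particular, $g(n)\le r(n)$.*

*Proof.* The input determines the timing and the output, so

$$P(X^n)\le P(L^n,f(X^n))=P(L^n)\,2^{-L_n}.$$

This is $U_n\le S_n$. Taking expectations gives the lag. ∎

*Proof of Theorem 3.* Given $X^n$, the variables $U_{n+t}-S_n$, for $1\le t\le N$, form a tracker. Their conditional entropy is at most $\mathbb H(L^{n+N}|L^n)$. By (3),

$$g(n+N)-g(n)+\lambda\sum_{t=n+1}^{n+N}\big(r(t)-g(t)\big)\ge Nc_p(\lambda)-\log(N+1).\tag{6}$$

Let $\rho=\limsup n^{-1/3}r(n)$, which we may assume finite, and let $\beta=\limsup n^{-1/3}g(n)\le\rho$. Fix $\delta>0$. In (6), take $N=\lfloor\delta n\rfloor$ and $\lambda=1/(3n)$, and use $g(t)\ge g(n)$ in the sum. Divide by $n^{1/3}$, and let $n\to\infty$ along a sequence attaining $\beta$. By (5),

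$$\beta\big((1+\delta)^{1/3}-1\big)+\frac\delta3\big(\rho(1+\delta)^{1/3}-\beta\big)\ge\delta\,3^{-2/3}\gamma V(p)^{1/3}.$$

Divide by $\delta$ and let $\delta\to0$. The terms in $\beta$ cancel, leaving $\rho\ge3^{1/3}\gamma V(p)^{1/3}$. ∎

The same tools show that logarithmic redundancy forces a large leak. Let $p\neq1/2$, and suppose that the infinite output is fair and $r(n)=O(\log n)$, as in [5]. Fairness gives $P(X^t)\le2^{-L_t}$, so $L_t$ is itself a tracker, with lag $r(t)$. Apply (3) and (5) with $\lambda$ a small multiple of $(\log n)^{-3}$. This gives $g(n)=\Omega(n/\log^2n)$, and hence

$$\mathbb H(f(X^n)\mid L^n)\le nH(p)-g(n)=E[L_n]-\Omega(n/\log^2n).$$

### E. Proof of Theorem 4

We first analyze a single block.

**Lemma 11.** *Run a schedule of length $N$ whose nodes of depth at most $W$ form a path with label $0$. Let $\eta$ be the probability of an abort. For every $p\in(0,1)$, the following hold.*

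*(a) Given $L^t$ and the number of heads in $X^t$, the output after $t\le N$ tosses is uniform.*

*(b) For every real $R$,*

$$\eta\le(N+1)|\mathcal T|\,2^{-R}+\sum_{t=W+1}^{N}P[\ell(\tau_t)>S_t-R].$$

*(c) We have $E[L_t]\ge E[\ell(\tau_t)]-\eta\max\ell$, and*

$$NH(p)-E[L_N]\le\mathbb H(\tau_N)+\log(N+1)+3+\eta N\log\frac1{\min(p,q)}.$$

*Proof.* (a) Rules 1 and 3 are bijections, so induction gives the following invariant. For each state $(\tau,k,z)$ and each $y\in\{0,1\}^{\ell(\tau)}$, exactly one input leads to that state with output $y$.

Assign a record to each input of length $t$:

- if the algorithm is still running, its state;
- if it has aborted, the state before the aborting toss, together with that toss and all later ones;
- if it has applied rule 4, the leaf, the count $k$ and the interval used.

The record determines $L^t$ and the number of heads. So the inputs with a given record are equally likely, and by the invariant they correspond bijectively to $\{0,1\}^{L_t}$.

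(b) Induction on (1) gives $2^{\ell(\tau)}M(\tau,k)\le w(\tau,k)$. The algorithm therefore reaches $(\tau,k)$ with probability

$$\pi(\tau,k)=2^{\ell(\tau)}M(\tau,k)\,p^kq^{t-k}\le w(\tau,k)\,p^kq^{t-k}.\tag{7}$$

All aborts come from the floor in (1). The floor at $(\tau,k)$ discards probability at most

$$\min\{2^{\ell(\tau)},w(\tau,k)\}\,p^kq^{t-k},$$

and it discards nothing when $t\le W$. Use the first term of the minimum when $2^{\ell(\tau)}p^kq^{t-k}\le2^{-R}$, and the second term otherwise.

(c) The first claim follows from (7), because the missing mass is at most $\eta$. Rule 4 releases at least $\log M-2$ bits on average, since the choice of interval has entropy at most $2$ [5, proof of Thm. 2]. Summing over leaves and counts,

$$E[L_N]\ge\sum\pi\log\frac1{p^kq^{N-k}}-\sum\pi\log\frac1\pi-2 .$$

The first sum is at least $NH(p)-\eta N\log(1/\min(p,q))$. For the second, let $\bar\pi$ be the right side of (7), which is a probability distribution. Jensen's inequality gives $\sum\pi\log(\bar\pi/\pi)\le1$. Since $\pi\le\bar\pi$,

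$$\sum\pi\log\frac1\pi\le\sum\bar\pi\log\frac1{\bar\pi}+1\le\mathbb H(\tau_N)+\log(N+1)+1.\qquad∎$$

Given the head counts of all completed blocks, the blocks are independent and their schedules are fixed. Part (a) therefore shows that *every scheduled-stream algorithm is timing-secure for every $p$*. Only the efficiency depends on the choice of schedules.

**Lemma 12.** *Let $N=\lceil n^{0.7}\rceil$. For each $p$ there is a tracker for $S_t$ with horizon $N$ such that*

$$E[S_t-U_t]\le\big(\tfrac23\kappa V(p)^{1/3}+o(1)\big)n^{1/3}\quad\text{for every }t\le N,$$

$$\mathbb H(U^N)\le\big(\tfrac19\kappa V(p)^{1/3}+o(1)\big)Nn^{-2/3}.$$

*The error terms vanish as $n\to\infty$, uniformly for $p$ in compact subsets of $(0,1)$.*

*Proof.* Put $\lambda=1/(3n)$, $K=\lceil n^{0.68}\rceil$ and $a=\gamma V(p)^{1/3}$. Choose a tracker with horizon $K$ and cost at most $Kc_p(\lambda)+1$. Write its entropy as $Kx\lambda^{2/3}$ and its time-averaged lag as $y\lambda^{-1/3}$.

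Since $\log K=o(K\lambda^{2/3})$, applying (3) and (5) at the prices $\lambda$ and $u\lambda$ gives

$$x+y\le a+o(1),\qquad x+uy\ge au^{2/3}-o(1)$$

for each fixed $u>0$. Taking $u$ close to $1$ on either side shows that $y=\frac23a+o(1)$ and $x=\frac13a+o(1)$.

Concatenate independent copies as in Lemma 6. Let $j$ be independent and uniform on $\{0,\dots,K-1\}$, and use the tracker $U_{j+t}-S_j$ for the steps after $j$. Its lag at every time is $y\lambda^{-1/3}$. Its values are determined by $j$, by $S_j$, and by the values and total increments of at most $N/K+2$ copies. So its entropy is at most

$$(N/K+2)\big(Kx\lambda^{2/3}+\log(K+1)\big)+2\log(K+1)=(x+o(1))N\lambda^{2/3}.$$

Substituting $\lambda=1/(3n)$ gives both bounds. ∎

*Proof of Theorem 4.* The first toss forms a block with no output. A block that starts after $n\ge1$ tosses uses

$$N=\lceil n^{0.7}\rceil,\qquad W=\lceil n^{0.2}\rceil,\qquad A=n^{0.36},\qquad\hat p=\frac{1+\text{heads so far}}{n+2}.$$

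Its first $W$ tosses only fill the buffer, along a path with label $0$. Call the remaining tosses *tracked*. Let $\hat P$ be their law under bias $\hat p$. Let $\hat S_t$ and $S'_t$ be the self-information of the first $t$ of them under $\hat p$ and under $p$, respectively.

*The schedule.* Run the tracker of Lemma 12 for $\hat p$ on $\hat S_t$. The node at depth $W+t$ is the sequence $U^t$, as long as $\hat P(U^t)\ge2^{-n^{0.1}}$. When this first fails, the schedule *stops*: it enters a special child and follows a path without branching to depth $N$. Thus $\log|\mathcal T|=O(n^{0.1})$. Set

$$\ell^*_t=\begin{cases}\max\{U_t,\ tH(\hat p)-A\}&\text{before a stop},\\ tH(\hat p)-A&\text{from a stop onward.}\end{cases}$$

The label at depth $W+t$ is $\max\{0,\lfloor\ell_1^*\rfloor,\dots,\lfloor\ell^*_t\rfloor\}$.

*Typical behavior.* Fix $p$. Call a probability negligible if it is smaller than every power of $1/n$. Such events contribute $o(1)$ to the loss of a block. By Hoeffding's inequality, we may condition on a past with $|\hat p-p|\le n^{-0.45}$.

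By Pinsker's inequality, the laws of the tracked tosses and the tracker under $P$ and $\hat P$ then differ by $O(n^{-0.1})$ in total variation. Since $\mathbb H_{\hat P}(U^N)=O(n^{1/30})$, Markov's inequality gives $\hat P[\text{stop}]=O(n^{-1/15})$.

Let $k_t$ count the heads among the first $t$ tracked tosses. Let $\mathcal E$ be the event that $|k_t-tp|\le n^{0.355}$ for all $t$. Its complement is negligible. We have

$$\hat S_t-tH(\hat p)=(k_t-t\hat p)\log\frac{1-\hat p}{\hat p},$$

$$\hat S_t-S'_t=(k_t-tp)\log\frac{p(1-\hat p)}{\hat p\,q}+tD(p\|\hat p),$$

where $D$ is relative entropy. So on $\mathcal E$, for large $n$,

$$|\hat S_t-tH(\hat p)|\le A,\qquad|\hat S_t-S'_t|\le1,\qquad0\le\hat S_t-\ell_t^*\le2A.\tag{8}$$

*Aborts.* Since $\hat S_t$ increases, (8) gives $\ell(\tau_{W+t})\le S'_t+1$ on $\mathcal E$. The first $W$ tosses have self-information at least $W\log(1/\max(p,q))$. Lemma 11(b), with $R$ of order $n^{0.2}$, shows that $\eta$ is negligible.

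*Loss inside a block.* Let $Z_t$ be $\hat S_t-\ell^*_t$ clipped to $[0,2A]$. Its mean under $\hat P$ is at most the lag of the tracker plus $2A\,\hat P[\text{stop}]$. Passing to $P$ changes the mean by $O(An^{-0.1})$. Both corrections are $o(n^{1/3})$.

On $\mathcal E$, we have $\ell(\tau_{W+t})\ge S'_t-Z_t-2$. Also $W=o(n^{1/3})$ and $V(\hat p)\to V(p)$. By Lemma 11(c), at any time within the block, its expected output falls short of the entropy it has read by at most

$$\big(\tfrac23\kappa V(p)^{1/3}+o(1)\big)n^{1/3}.\tag{9}$$

*Loss of a completed block.* The leaf is a function of $U^N$. Fano's inequality, applied to an optimal coupling of the two laws of the leaf, gives

$$\mathbb H_P(\tau_N)\le\mathbb H_{\hat P}(U^N)+O(n^{-0.1})\log|\mathcal T|+1=\mathbb H_{\hat P}(U^N)+O(1).$$

Since $\log N=o(Nn^{-2/3})$, Lemma 11(c) bounds the loss of the completed block by

$$\big(\tfrac19\kappa V(p)^{1/3}+o(1)\big)Nn^{-2/3}.\tag{10}$$

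*Total.* Let $n_1<n_2<\cdots$ be the block boundaries, and now let $n$ be any time. Over the blocks completed by time $n$,

$$\sum_j(n_{j+1}-n_j)\,n_j^{-2/3}=(3+o(1))\,n^{1/3}.$$

By (10), these blocks lose at most $(\frac13\kappa V(p)^{1/3}+o(1))n^{1/3}$. Adding (9) for the current block gives the stated bound on $r(n)$.

Finally, $S_n-L_n$ is nonnegative by Lemma 10 and has mean $o(n)$. So $L_n/n\to H(p)$ in probability. Since $L_n$ is nondecreasing, it tends to infinity almost surely. ∎

### F. Proof of Theorem 5

*Lower bound.* Let $\epsilon$ be the loss rate. Consider the tosses $n+1,\dots,n+N$. Let $S'$ be their self-information, $Y'$ the output they produce, and $\Sigma$ the state at time $n$. Given $L^n$, the state and these tosses determine $L^{n+N}$ and $Y'$. Timing security therefore gives

$$P(\Sigma\mid L^n)\,2^{-S'}\le P(L^{n+N}\mid L^n)\,2^{-|Y'|}.$$

Put $U=|Y'|-\log P(L^{n+N}|L^n)$ and $F=-\log P(\Sigma|L^n)$. Then $U$ is a function of $L^{n+N}$, $U\le S'+F$, $F\ge0$ and $E[F]\le s$. Hence

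$$E|S'-U|\le E[S'+F-U]+E[F]\le2s+r(n+N)-r(n).$$

Since $V(p)>0$, the Berry–Esseen theorem shows that each value of $\lfloor S'\rfloor$ has probability $O(N^{-1/2})$. Moreover, $S'$ is independent of $L^n$. Applying (2) to $\lfloor S'\rfloor-\lfloor U\rfloor$, we obtain

$$\begin{aligned}g(n+N)-g(n)&\ge\mathbb H(\lfloor S'\rfloor)-\mathbb H(\lfloor S'\rfloor\mid L^{n+N})\\&\ge\tfrac12\log N-\log\big(1+2s+r(n+N)-r(n)\big)-O(1).\end{aligned}$$

Average over $n=0,N,2N,\dots$, using $g\le r$ and Jensen's inequality. This gives

$$\epsilon N\ge\tfrac12\log N-\log(1+2s+\epsilon N)-O(1).$$

If $N$ is a sufficiently large constant multiple of $s^2$, the inequality fails whenever $\epsilon N\le1$. So $\epsilon>1/N=\Omega(s^{-2})$.

*Upper bound.* For large $s$ we build an automaton with $12s$ bits, which suffices after rescaling $s$. It works in rounds. Each round spends $s^6$ tosses, with no output, on the estimate $\hat p=(1+\text{heads})/(s^6+2)$. It then processes $s^6$ blocks. Each block has $W=s$ initial tosses, followed by $\lceil s^{0.1}\rceil$ groups of $b=s^2$ tracked tosses.

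At the start of each group, round the centered walk $\hat S_t-tH(\hat p)$ to the nearest multiple of $s$. Inside the group, approximate its increments by the construction of Lemma 8 with $A=1$. Adding $tH(\hat p)-5s$ to the sum of these two approximations gives a deterministic tracker with

$$\hat S_t-10s\le U_t\le\hat S_t .\tag{11}$$

The nodes of the schedule are the sequences $U^t$, labeled by $\max\{0,\lfloor U_1\rfloor,\dots,\lfloor U_t\rfloor\}$. The schedule stops, and its label freezes, as soon as some interval of $l$ tracked tosses has centered increment exceeding $s^{0.01}\sqrt l$ in absolute value. The automaton treats a stop as an abort. The proof of Lemma 11 is unaffected, except that $\eta$ grows by at most the probability of a stop. In particular, the generator is timing-secure for all $p$.

We next count states. Before a stop, the integers of Lemma 8 vanish on all levels with $2^j>16s^{0.04}$. The other rounding integers number $O(s^{0.14})$ per block, and each is $O(s)$. Thus $\log|\mathcal T|=O(s^{0.14}\log s)$, whatever $\hat p$ is.

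By (11), every tracked string leading to $U^t$ has $\hat P$-probability at least $2^{-U_t-10s}$. So at most $2^{U_t+11s}$ inputs, including their initial tosses, lead to this node. Then (7) gives $M\le2^{11s+1}$. The buffer, node, estimate and counters together fit in $12s$ bits.

Finally, fix $p$. Except with probability $e^{-\Omega(s)}$, we have $|\hat p-p|\le s^{-2.5}$. In that case $|\hat S_t-S'_t|\le1$ for every tracked string, so $P\le2\hat P$. By Hoeffding's inequality and Lemma 11(b), with $R$ of order $s$, stops and aborts have probability smaller than every power of $1/s$.

The estimates of $E|I|$ in Lemma 8 hold under $P$ up to a factor $2$. The rounding integers at the starts of consecutive groups differ by $O(1)$ in expected absolute value. By (2), each group contributes $O(1)$ to $\mathbb H(\tau_N)$, and the stopping time contributes $O(\log s)$. By Lemma 11(c), a block of at least $s^{2.1}$ tosses therefore loses $O(s^{0.1})$ bits. Estimation takes a fraction $O(s^{-2.1})$ of all tosses, so the loss rate is $O(s^{-2})$. ∎

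## III. Extension for Loaded Dice

Consider independent rolls of an $m$-sided die with positive probabilities $p_1,\dots,p_m$. Let $H$ be its entropy, and let

$$V=\sum_ap_a\Big(\log\frac1{p_a}-H\Big)^2,$$

which vanishes only for the fair die. The constant $\kappa$ does not depend on the number of sides.

**Theorem 13.** *For fixed $m$, Theorems 3, 4 and 5 hold for such dice, with $H$ and $V$ in place of $H(p)$ and $V(p)$, and with $V>0$ in place of $p\ne1/2$.*

*Proof.* Let $k$ be the vector of counts of the faces, and let $e_a$ be the $a$th unit vector. In (1), the two-term sums become $\sum_aM(\tau,k-e_a)$ and $\sum_aw(\tau,k-e_a)$. On reading $a$, rule 1 updates $k$ and then adds $\sum_{a'<a}M(\tau,k-e_{a'})$ to $z$. This is again a bijection.

There are at most $(N+1)^{m-1}$ count vectors. This number replaces $N+1$ in (3), (6) and Lemma 11, and likewise for $K+1$ in Lemma 12. Only terms of lower order change. The standardized self-information is bounded by $(\min_ap_a)^{-1/2}$, so (5) holds uniformly on compact sets of positive distributions.

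After $n$ rolls, estimate $p_a$ by $\hat p_a=(1+\text{count of }a)/(n+m)$, and apply Hoeffding's inequality to each coordinate. The identities leading to (8) become

$$\hat S_t-tH(\hat p)=\sum_a(k_{t,a}-t\hat p_a)\log\frac1{\hat p_a},$$

$$\hat S_t-S'_t=\sum_a(k_{t,a}-tp_a)\log\frac{p_a}{\hat p_a}+tD(p\|\hat p).$$

They give the same bounds. With $\min_ap_a$ and $\max_ap_a$ in place of $\min(p,q)$ and $\max(p,q)$, the remaining steps are unchanged. ∎

## IV. Conclusion

The release times of the status tree reveal most of its output. For an unfair coin or die, making the output independent of these times costs $\kappa(Vn)^{1/3}$ bits in the sense of the upper limit, and knowing the source does not lower this cost. With $s$ bits of state, the cost is $\Theta(s^{-2})$ per input symbol.

We have characterized $\kappa$ and bounded it from below, but we have not computed it. We also leave open a computationally efficient algorithm attaining $\kappa$, the optimal order of the redundancy at $p=1/2$ for generators that are timing-secure for all $p$, and the extension to Markov chains.
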